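\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{indentfirst}

\newtheorem{thm}{Theorem}[section]
\theoremstyle{definition}
\newtheorem{obe}[thm]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\E}{\mathcal{E}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\sym}{sym}
\newcommand{\step}[2]{\medskip\noindent\textbf{Step #1. #2.}\ }

\title{\bf A convex body that buckles under arbitrarily small loads in non-linear elasticity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This article shows that smallness of the load does not imply uniqueness of energy minimizers in the mixed problem of three-dimensional non-linear elasticity. Consider any frame-indifferent, isotropic or orthotropic stored energy which is $C^3$ near the identity, vanishes there, and dominates a multiple of the squared distance to the rotations. For this material we construct a convex body, a thin tapered plate clamped along its rim, which buckles under every sufficiently small weight: among injective deformations, the infimum of the energy lies strictly below the infimum over those symmetric about the midplane.

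Minimizers are therefore non-unique whenever they exist, and they do exist for a class of polyconvex materials. Moreover, for this body no concave dual formulation that respects the symmetry and attains its maximum can have all its maximizers yield primal minimizers.
\end{abstract}

\section{Introduction}

We begin with the primal problem. Let $\Omega\subset\R^3$ be a bounded Lipschitz domain occupied by a hyperelastic solid. The boundary consists of a clamped part $\Gamma_0$, of positive area, and a traction-free part $\Gamma_1$. The solid carries the dead body force $tf$, where $t>0$ measures the size of the load. Displacements belong to
\[
U=\{u\in H^1(\Omega;\R^3)\;:\;u=0\text{ on }\Gamma_0\},
\]
and the energy is
\begin{equation}\label{J}
J_t(u)=\int_\Omega W(I+\nabla u)\,dx-t\int_\Omega f\cdot u\,dx .
\end{equation}
The associated boundary value problem is, formally,
\[
\left\{\begin{array}{ll}
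\dv DW(I+\nabla u)+tf=0,&\text{in }\Omega,\\
u=0,&\text{on }\Gamma_0,\\
DW(I+\nabla u)\,n=0,&\text{on }\Gamma_1 .
\end{array}\right.
\]

Let $R_i$ be the reflection that changes the sign of $x_i$. We assume that $W:\R^{3\times3}\to[0,\infty]$ is a Borel function with the following properties.
\begin{itemize}
\item[(W1)] $W(QF)=W(F)$ for $Q\in SO(3)$, and $W(R_iFR_i)=W(F)$ for $i=2,3$.
\item[(W2)] $W$ is of class $C^3$ near $I$, and $W(I)=0$.
\item[(W3)] $W(F)\ge c_0\dist^2(F,SO(3))$ for some $c_0>0$.
\end{itemize}
The second part of (W1) holds for isotropic materials, and for orthotropic materials aligned with the axes. No convexity and no upper growth bound are required. One example is the Saint Venant--Kirchhoff energy
\begin{equation}\label{svk}
W(F)=\frac{\lambda}{2}(\operatorname{tr}E)^2+\mu|E|^2,\qquad E=\frac12(F^TF-I),\qquad\lambda,\mu>0,
\end{equation}
with the value $+\infty$ when $\det F\le0$. The tensor $H=D^2W(I)$ annihilates skew matrices and is positive definite on symmetric ones.

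By Kirchhoff's theorem the linearized problem has exactly one solution. One expects a clamped body to behave in the same way up to some positive buckling load, and it is in this range that one would look for a concave dual principle allowing compression. We prove that the range can be empty, for every material satisfying (W1)--(W3), even when the body is convex and the load is gravity. The body depends on the material, and deformations are required to be injective.

The body is a plate of thickness $2hx_1$ with an almost flat corner at the origin. Near the corner the clamped rim is so narrow that the linear displacement is almost a constant, non-zero translation over many scales. At distance $r$ from the origin the strain is thus roughly $t/r$, and it is compressive somewhere. The plate should buckle where this strain exceeds $h^2$, and the resulting gain of energy has order slightly smaller than $t^3$.

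This argument is not a proof, because the linear solution is unbounded in gradient and nothing is known about the regularity of minimizers. The work is to show that no symmetric deformation can gain as much, whatever the material does at large strain. We do so by a global comparison of energies, which uses no Euler--Lagrange equation for minimizers.

\begin{obe}
We write $x=(x',x_3)$ and $e(u)=\sym\nabla u$. The standard basis is $e_1,e_2,e_3$, and planar vectors and matrices are completed by zeros when necessary. Boundary values are traces.

Concerning earlier work, Gao and Strang \cite{GS} obtained an exact complementary energy principle for equilibria with positive stress. Botelho \cite{Bo} proposed a concave dual for \eqref{svk}, on arbitrary Lipschitz bodies with mixed boundary conditions, which permits indefinite stress. Its optimality statement assumes a critical point in a certain set $C\cap C_1$ of displacements with $|u_{i,j}|<1/8$. Our starting question was whether such a principle can hold unconditionally for small loads; see Remark \ref{rem:svk}. Other convex formulations appear in \cite{SGA,HKKS}.

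The known positive results need regularity or pointwise information. The implicit function theorem gives a locally unique small solution when the boundary is smooth and $\Gamma_0$ does not touch $\Gamma_1$ \cite{Ci}, and Zhang \cite{Zh} related such solutions to minimizers. John \cite{Jo} and, for mixed problems, Spector and Spector \cite{SS} proved uniqueness among equilibria with uniformly small strain. Rosakis \cite{Ro} treats certain mixed problems under geometric conditions. For general Lipschitz bodies, rescaled minimizers converge to the linear solution \cite{DNP}, which leaves the question of uniqueness open. A singular linear field in a wedge is derived from non-linear elasticity in \cite{EPT}.

Euler buckling needs a load of definite size, which is governed by the Korn constant \cite{GT}. The recent pair of smooth equilibria on a ball in \cite{HK} involves large deformations. At small loads, multiplicity is known for the pure traction problem, where it comes from rigid rotations \cite{CMW}. The closest precedent we know is Stuart's one-dimensional heavy rod \cite{St}, which buckles under any weight if it tapers fast enough; that tapering corresponds to a cusp. We know of no earlier example for a clamped Lipschitz body, where Korn's inequality holds and the unloaded state is strictly stable.

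The proof uses the rigidity theorem of Friesecke, James and M\"uller \cite{FJM,FJM2}, Savar\'e's one-sided translations \cite{Sa}, an embedding of Nikol'skii type \cite{Ni}, and Lipschitz truncation \cite{AF}. The iteration by compactness is in the spirit of \cite{AL}. Separating even and odd displacements is classical in linear plate theory; see for instance \cite{KV}.
\end{obe}

\section{The main symmetry-breaking theorem}

For a vector field $u$ put $\tilde u(x)=R_3u(R_3x)$. We call $u$ \emph{symmetric} if $\tilde u=u$, and \emph{doubly symmetric} if in addition $u(R_2x)=R_2u(x)$. Given $\delta_0\in(0,1)$, we call a set $\A\subset U$ \emph{$\delta_0$-admissible} if
\begin{itemize}
\item[(A1)] for each $u\in\A$, the map $x+u(x)$ is continuous and injective in $\Omega$, and $\tilde u\in\A$;
\item[(A2)] $\A$ contains every $u\in U$ with $\|\nabla u\|_\infty\le\delta_0$.
\end{itemize}
On the convex bodies below, the class of all continuous injective deformations is an example.

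\begin{thm}\label{main}
Let $W$ satisfy {\rm(W1)--(W3)}. There are $\kappa_1,\eta_0\in(0,1/4)$, depending only on $H$, for which the following holds.

Let $0<\kappa\le\kappa_1$, and let $\omega$ be obtained from the triangle
\[
T=\{x'\;:\;\kappa|x_2|<x_1<1\}
\]
by rounding its two acute corners. Precisely, $\omega\subset T$ is open, convex and even in $x_2$, it coincides with $T$ for $|x_2|<1/(2\kappa)$, and $\partial\omega\setminus\{0\}$ is smooth. For $h>0$ define the convex body
\[
\Omega=\{x\;:\;x'\in\omega,\ |x_3|<hx_1\},\qquad
\Gamma_0=\{x\in\partial\Omega\;:\;x'\in\partial\omega\}.
\]

Then for every $\delta_0\in(0,1)$ there is $h_0>0$, and for every $h\in(0,h_0]$ there is $t_0>0$, such that
\begin{equation}\label{gap}
\inf_{u\in\A}J_t(u)\;\le\;\inf_{u\in\A,\ \tilde u=u}J_t(u)\;-\;t^{16/5}
\qquad\text{for all }0<t\le t_0 .
\end{equation}
Here $\A$ is any $\delta_0$-admissible set, and $f$ is any doubly symmetric field with $\|f+e_1\|_\infty\le\eta_0$, for instance the weight $f=-e_1$.

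For these data the following statements also hold.
\begin{itemize}
\item[(a)] If $u$ minimizes $J_t$ on $\A$, then $\tilde u$ is a second, different minimizer.
\item[(b)] Let $J^*$ be a concave functional on a convex set $A^*$, invariant under an affine involution $\iota$ of $A^*$. Let $P:A^*\to U$ be any dual-to-primal map with $P(\iota z)=\widetilde{P(z)}$. If $J^*$ attains its maximum, then it has a maximizer $z$ for which $P(z)$ does not minimize $J_t$ on $\A$.
\item[(c)] Suppose in addition that $W$ is polyconvex, finite exactly when $\det F>0$, and
\[
W(F)\ge c\big(|F|^p+(\det F)^{-s}\big)-C,\qquad c,p,s>0,\quad\frac3p+\frac1s<\frac12 .
\]
Let $\A$ correspond to all continuous injective deformations. Then $J_t$ has at least two minimizers. Moreover, there is a bounded field $g\neq0$ such that any minimizers $u_{\pm\tau}$ for the loads $tf\pm\tau g$ satisfy
\[
\|u_\tau-u_{-\tau}\|_{L^2}\ge\|g\|_{L^2}\qquad\text{for all }\tau>0 .
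\]
Thus minimizers cannot be chosen to depend continuously on the load in any neighbourhood of the zero load.
\end{itemize}
\end{thm}

\begin{proof}
Throughout, $\kappa,h\le1/4$. Introduce the infinite wedge and the sets
\[
V=\{|x_3|<hx_1\},\qquad V_r=V\cap\{|x'|<r\},\qquad B_r^+=\{|x'|<r,\ x_1>0\},\qquad S_\kappa=\{\kappa|x_2|<x_1\}.
\]
Elements of $U$ are extended by zero to $V$. A \emph{fibre} is a segment $\{x'\}\times(-hx_1,hx_1)$. We use the averaged norms
\[
\|u\|_r^2=\frac1{|V_r|}\int_{V_r}|u|^2dx,\qquad |V_r|=\tfrac43hr^3 .
\]
For a function of $x'$ alone this is a normalized $L^2(x_1dx')$ norm, independent of $h$. We denote by $H^1_*$ the Sobolev space with the weight $x_1$.

In Steps 1--5 the constants $C$ depend only on $H$. In later steps they may also depend on $W$, $\omega$ and $\delta_0$. They never depend on $t$ or $f$, and dependence on $h$ is always displayed.

\step{1}{Symmetric fields are rigid, uniformly in $h$}
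Let $v\in H^1(V;\R^3)$ be symmetric with bounded support. Suppose that the mean of $1+\partial_3v_3$ on almost every fibre is at least $-1/4$. We claim that
\begin{equation}\label{rig}
\int_V|\nabla v|^2dx\le C\int_V\dist^2(I+\nabla v,SO(3))\,dx .
\end{equation}

Recall the theorem of \cite{FJM}: if $D$ is a bounded Lipschitz domain and $y\in H^1(D;\R^3)$, then
\[
\|\nabla y-Q\|_{L^2(D)}\le C_D\|\dist(\nabla y,SO(3))\|_{L^2(D)}
\]
for some $Q\in SO(3)$. The constant is invariant under dilations, and uniform over uniformly bi-Lipschitz equivalent domains \cite{FJM2}.

Put $F=I+\nabla v$ and $\mathcal K=\{\diag(Q',1):Q'\in SO(2)\}$. Divide each strip $2^{i}<x_1<2^{i+1}$ into squares of side $2^i/\lceil1/h\rceil$. The part $D$ of $V$ above such a square is, after dilation, uniformly bi-Lipschitz to a cube. Hence the mean $\bar F$ of $F$ over $D$ satisfies
\[
\int_D|F-\bar F|^2dx+|D|\dist^2(\bar F,SO(3))\le C\int_D\dist^2(F,SO(3))\,dx .
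\]
By symmetry $\bar F=\diag(B,\beta)$ with a $2\times2$ block $B$, and $\beta\ge-1/4$ by hypothesis. If $\dist(\bar F,SO(3))<1/2$, then $|\beta|>1/2$ and $\det\bar F>0$. So $\beta>0$, $\det B>0$, and the rotation nearest to $\bar F$ lies in $\mathcal K$. Since $SO(3)$ is bounded, it follows that $\dist(\bar F,\mathcal K)\le C\dist(\bar F,SO(3))$ in all cases. Summing over the squares gives
\begin{equation}\label{K}
\int_V\dist^2(F,\mathcal K)\,dx\le C\int_V\dist^2(F,SO(3))\,dx .
\end{equation}

By scaling, assume that $v=0$ for $x_1>1$. On the thick wedge $\{|x_3|<x_1\}$ define
\[
y(x)=(x'+v'(x',hx_3),\,x_3),\qquad v'=(v_1,v_2).
\]
Then $\dist(\nabla y(x),SO(3))\le\dist(F(x',hx_3),\mathcal K)$. Apply the rigidity theorem on the congruent blocks $\{|x_3|<x_1<2,\ i<x_2<i+1\}$. Since $y(x)=x$ for $x_1>1$, the rotation may be taken to be $I$. Thus the upper left $2\times2$ block of $\nabla v$ has squared $L^2(V)$ norm at most $C\int_V\dist^2(F,\mathcal K)$. The other entries of $\nabla v$ are bounded pointwise by $\dist(F,\mathcal K)$. Together with \eqref{K}, this proves \eqref{rig}.

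Apply \eqref{rig} to small multiples of a Lipschitz field and then use density. This gives Korn's inequality
\begin{equation}\label{korn}
\int_V|\nabla v|^2dx\le C\int_V|e(v)|^2dx
\end{equation}
for all symmetric $v\in H^1(V;\R^3)$ with bounded support. For fields $(v(x'),0)$ it is a planar Korn inequality with the weight $x_1$.

We shall combine \eqref{korn} with the identity, valid for scalar $\chi$,
\begin{equation}\label{ims}
H\nabla(\chi u):\nabla(\chi u)=H\nabla u:\nabla(\chi^2u)+H(u\otimes\nabla\chi):(u\otimes\nabla\chi).
\end{equation}
Call $u\in H^1(V_1;\R^3)$ a \emph{local solution with load $g$} if it is doubly symmetric, vanishes for $x'\notin S_\kappa$, and satisfies
\begin{equation}\label{loc}
\int H\nabla u:\nabla\varphi\,dx=\int g\cdot\varphi\,dx
\end{equation}
for all $\varphi\in H^1(V_1;\R^3)$ that vanish for $x'\notin S_\kappa$ and near $|x'|=1$. With a cut-off $\chi(x')$, \eqref{korn} and \eqref{ims} give
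\begin{equation}\label{cacc}
\|\nabla u\|_\rho\le C_\rho(\|u\|_1+\|g\|_\infty),\qquad 0<\rho<1,
\end{equation}
uniformly in $\kappa$ and $h$.

\step{2}{The thin limit}
For a symmetric $2\times2$ matrix $A$, let $H^pA:A$ be the minimum of $HE:E$ over symmetric $3\times3$ matrices $E$ with upper left block $A$. The minimizing $E$ is characterized by $(HE)e_3=0$, and then $HE=H^pA$. The plane stress tensor $H^p$ is positive definite and invariant under $R_2$. Hence $\sigma=H^pe(v)$ satisfies
\begin{equation}\label{Hp}
\sigma_{11}=a\,\partial_1v_1+b\,\partial_2v_2,\qquad
\sigma_{12}=d\,(\partial_1v_2+\partial_2v_1),\qquad a,d>0 .
\end{equation}

Let $G$ be a half-disc or a rectangle in $\{x_1>0\}$, let $G'\subset G$ be open, and let $h_k\to0$. Let $u_k$ be symmetric fields on the part of $V$ above $G$, such that the means of $|u_k|^2+|\nabla u_k|^2$ are bounded. Assume that \eqref{loc} holds, with uniformly bounded loads $g_k$, for test functions supported above any given compact subset of $G'$, once $k$ is large.

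The maps $u_k(x',h_kx_3)$ are bounded in $H^1$ of a fixed convex domain, and their $x_3$-derivatives tend to zero. A subsequence converges, weakly in $H^1$ and strongly in $L^2$, to a field $(v(x'),0)$ with $v\in H^1_*(G;\R^2)$. The third component vanishes because it is odd in $x_3$.

Let $E(x')$ be a weak limit of the fibre means of $e(u_k)$. Its upper left block is $e(v)$. Testing \eqref{loc} with $x_3\varphi(x')$, where $\varphi\in C_c^\infty(G';\R^3)$, gives $(HE)e_3=0$ in $G'$. So the fibre means of $H\nabla u_k$ converge weakly in $G'$ to $\sigma=H^pe(v)$. If $g_k$ converges uniformly to a planar constant $g$, then testing with planar fields $\varphi(x')$ gives
\begin{equation}\label{lim}
\dv(x_1\sigma)+x_1g=0\quad\text{in }G'.
\end{equation}

\step{3}{The limit system is regular up to the sharp edge}
Suppose that $v\in H^1_*(B_\rho^+)$ for every $\rho<1$, and that $v$ solves \eqref{lim} in $B_1^+$ with $g=0$. We claim that
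\begin{equation}\label{lip}
|v|+|\nabla v|\le C_1\|v\|_1\quad\text{in }\ \Pi=(0,\tfrac12)\times(-\tfrac12,\tfrac12),
\end{equation}
where we may take $C_1\ge1$.

Normalize $\|v\|_1=1$. The cut-off that increases linearly in $\log x_1$ from $0$ at $x_1=\epsilon^2$ to $1$ at $x_1=\epsilon$ has weighted Dirichlet integral $O(1/|\log\epsilon|)$. After truncating test functions to make them bounded, we see that the weak form of \eqref{lim} holds for all $H^1_*$ test functions that vanish near $|x'|=1$. No condition is needed on $x_1=0$.

We may therefore apply the weighted Korn inequality and \eqref{ims} to successive difference quotients in $x_2$. This bounds every $\partial_2^kv$ in $H^1_*(B^+_{3/4})$. By the Sobolev inequality in the variable $x_2$,
\begin{equation}\label{slice}
\sup_{|x_2|<1/2}\int_0^{1/2}x_1\big(|\partial_2^kv|^2+|\nabla\partial_2^kv|^2\big)dx_1\le C_k .
\end{equation}
In particular $|\partial_2^kv|\le C_k|\log x_1|^{1/2}$ in $\Pi$.

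The solution is smooth for $x_1>0$, and $\partial_1(x_1\sigma e_1)=-x_1\partial_2\sigma e_2$. By \eqref{slice}, $x_1\sigma e_1$ has a limit as $x_1\to0$. This limit is zero, because $\int x_1|\sigma|^2dx_1<\infty$. Integrating from $0$ and using the Cauchy--Schwarz inequality, we get $|\sigma e_1|\le C$. By \eqref{Hp},
\[
|\partial_1v|\le C(|\sigma e_1|+|\partial_2v|).
\]
The right side is integrable in $x_1$, uniformly in $x_2$, so $v$ is bounded. The same argument applied to $\partial_2v$ shows that $\partial_2v$ is bounded, and then so is $\partial_1v$. This proves \eqref{lip}.

\step{4}{A translation towards the corner produces compression}
For a function $\psi(x')$ put
\[
M_\psi=\nabla\psi\otimes\nabla\psi+|\nabla\psi|^2e_3\otimes e_3 .
\]
We claim that there is $\eta_1>0$, depending only on $H$, with the following property. For each $\kappa$ there are $c_1,h_1>0$ such that, if $h\le h_1$ and $u$ is a local solution with $\|g\|_\infty\le1$ and $\|u+e_1\|_1\le\eta_1$, then
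\begin{equation}\label{comp}
\int_{V_1}H\nabla u:M_\psi\,dx\le-c_1h
\end{equation}
for some $\psi\in C_c^\infty(S_\kappa\cap B^+_{3/4})$ with $|\nabla\psi|+|\nabla^2\psi|\le1$.

Suppose that this fails for some $\kappa$, and take counterexamples with $c_1,h\to0$. Step 2 and \eqref{cacc} give a limit $v$ that vanishes outside $S_\kappa$, with $\|v+e_1\|_1\le\eta_1$ and $\|\nabla v\|_{3/4}\le C$, and such that
\[
\int x_1\,\sigma\nabla\psi\cdot\nabla\psi\,dx'\ge0\quad\text{for all }\psi\in C_c^\infty(S_\kappa\cap B^+_{3/4}).
\]
Add these inequalities for $\psi=k^{-1}\chi\cos kx_1$ and $\psi=k^{-1}\chi\sin kx_1$, with $\chi$ an arbitrary test function, and let $k\to\infty$. We obtain $\sigma_{11}\ge0$ almost everywhere in $B^+_{3/4}$.

Since $1/x_1$ is integrable on $S_\kappa\cap B_1^+$, the extension of $v$ by zero belongs to $W^{1,1}$ of the full disc of radius $3/4$. Fix $0\le\chi\in C_c^\infty((-\frac12,\frac12)^2)$ with $\int\chi(0,x_2)\,dx_2=1$. Then
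\begin{equation}\label{flux}
0\le\int\chi\sigma_{11}\,dx'=-\int_\Pi(a\,v_1\partial_1\chi+b\,v_2\partial_2\chi)\,dx'\le-a+C\int_\Pi|v+e_1|\,dx' .
\end{equation}

Put $z=v+e_1$ and let $0<s\le1/4$. Integration by parts in $x_1$ against a piecewise linear cut-off gives
\[
\int_0^s|z|\,dx_1\le\int_0^{2s}x_1|\partial_1z|\,dx_1+2\int_s^{2s}|z|\,dx_1 .
\]
By the Cauchy--Schwarz inequality,
\[
\int_\Pi|z|\,dx'\le Cs\|\nabla z\|_{3/4}+Cs^{-1/2}\|z\|_1 .
\]
With $s=\eta_1^{2/3}$, \eqref{flux} becomes $a\le C\eta_1^{2/3}$, where $C$ does not depend on $\kappa$. This is false for small $\eta_1$, and the claim follows.

\step{5}{The linear solution is close to such a translation at every small scale}
Let $w\in U$ be the minimizer of
\[
J_{\rm lin}(u)=\int_\Omega\big(\tfrac12H\nabla u:\nabla u-f\cdot u\big)dx .
\]
It is unique, hence doubly symmetric. Fix
\[
\alpha=\frac1{20},\qquad\theta=\frac1{4C_1},\qquad 0<\eta\le\eta_1\quad\text{with}\quad 1-C_1\eta\ge\max\{\tfrac12,\theta^\alpha\}.
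\]

We first show that there is $\kappa_0\in(0,1/4)$ with the following property. If $\kappa,h,\|g\|_\infty\le\kappa_0$ and a local solution satisfies $\|u+e_1\|_1\le\eta$, then
\begin{equation}\label{one}
\|u+me_1\|_\theta\le\eta m\quad\text{for some }m\in[\theta^\alpha,\theta^{-\alpha}].
\end{equation}
Otherwise, take counterexamples with $\kappa,h,\|g\|_\infty\to0$. The sectors $S_\kappa$ exhaust the half-plane, so the limit $v$ of Step 2 solves \eqref{lim} with $g=0$ in all of $B_1^+$. Apply \eqref{lip} to $v+e_1$. As $v_2$ is odd in $x_2$, we have $v(0)=-me_1$ with $|m-1|\le C_1\eta$. Hence $m\in[\theta^\alpha,\theta^{-\alpha}]$, and
\[
\|v+me_1\|_\theta\le C_1\eta\theta=\eta/4\le\eta m/2 .
\]
Strong $L^2$ convergence now gives \eqref{one} along the sequence, a contradiction.

To start the iteration, let $\chi=e^{-\gamma|x_2|}$ with $\gamma>0$ small. Fields that vanish for $x_1>1$ satisfy $\|v\|_{L^2(V)}\le\|\partial_1v\|_{L^2(V)}$. So the last term of \eqref{ims} can be absorbed, and \eqref{korn} gives
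\begin{equation}\label{agmon}
\|\chi w\|_{H^1(V)}\le Ch^{1/2}\|f\|_\infty .
\end{equation}

Take first $f=-e_1$ and let $\kappa,h\to0$. By Step 2, every limit $v$ of $w$ vanishes for $x_1>1$, has $\chi v\in H^1_*$, and solves \eqref{lim} with $g=-e_1$ in the strip $0<x_1<1$. One such field is
\[
v^0=-m_0(1-x_1^2)_+\,e_1,\qquad m_0=\frac1{4a}.
\]
It is the only one. Indeed, the cut-off of Step 3 allows us to test the equation for $v-v^0$ with $\chi^2(v-v^0)$, and the same absorption gives $v=v^0$.

Choose $r_0\in(0,1)$ with $r_0^2\le\eta/3$ and $2r_0^2\le\kappa_0m_0$. Then $\|v^0+m_0e_1\|_{r_0}\le\eta m_0/3$. Hence there is $\kappa_1\le\kappa_0$ such that $\|w+m_0e_1\|_{r_0}\le2\eta m_0/3$ whenever $\kappa,h\le\kappa_1$. By \eqref{agmon} and linearity, we have $\|w+m_0e_1\|_{r_0}\le\eta m_0$ for all $f$ as in the theorem, if $\eta_0$ is small.

Put $r_k=\theta^kr_0$. Induction with \eqref{one} produces numbers $m_k>0$ such that
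\begin{equation}\label{iter}
\theta^\alpha\le\frac{m_{k+1}}{m_k}\le\theta^{-\alpha},\qquad
\|w_k+e_1\|_1\le\eta,\quad\text{where }w_k(x)=\frac{w(r_kx)}{m_k}.
\end{equation}
Indeed, $w_k$ is a local solution whose load is bounded by $2r_k^2/m_k\le\kappa_0$.

From now on $\kappa\le\kappa_1$ and $\omega$ are fixed, and $h\le\min\{\kappa_1,h_1\}$. Define the strain and the energy at the scale $r_k$ by
\[
\varepsilon_k=\frac{tm_k}{r_k},\qquad N_k=h\varepsilon_k^2r_k^3 .
\]
By \eqref{iter} and \eqref{cacc},
\begin{equation}\label{scales}
\theta^{\alpha-1}\le\frac{\varepsilon_{k+1}}{\varepsilon_k}\le\theta^{-2},\qquad
\frac{N_{k+1}}{N_k}\le\theta^{1-2\alpha},\qquad
\int_{V_{3r_k/4}}|t\nabla w|^2dx\le CN_k .
\end{equation}

\step{6}{The singularities along the clamped edges are weaker}
Let $q=16/5$. Let $B$ be a ball of radius $\rho$ whose double $2B$ meets at most one of the planes $x_3=\pm hx_1$. Suppose that $2B$ carries smooth coordinates $\xi$ in which
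\[
V=\{\xi_3>b_3\},\qquad\Omega=\{\xi_1>b_1,\ \xi_3>b_3\},
\]
where $b_1$ and $b_3$ may be $-\infty$. We claim that
\begin{equation}\label{Lq}
\|\nabla w\|_{L^q(V\cap B)}\le C\rho^{3/q-3/2}\big(\|\nabla w\|_{L^2(V\cap2B)}+\rho\|f\|_{L^2(\Omega\cap2B)}\big).
\end{equation}
The constant depends only on $H$ and on bounds for the rescaled chart and its inverse.

Scale so that $\rho=1$ and the bracket equals $1$, and work in the coordinates $\xi$. Let $0\le\chi\le1$ be a cut-off supported in $2B$ and equal to $1$ on $B$. For $\ell=-e_1$ or $\ell=e_3$ and small $s>0$, put $w^s=w(\cdot+s\ell)$. The field $w+\chi(w^s-w)$ belongs to $U$.

The quadratic energy density $\Phi(\xi,\cdot)$ is convex and non-negative, with Lipschitz coefficients. Also $\|w^s-w\|_{L^2}\le Cs$ on the support of $\chi$. Therefore
\[
J_{\rm lin}(w+\chi(w^s-w))-J_{\rm lin}(w)\le\int_{\xi_3>b_3}\chi\big(\Phi(\xi,\nabla w^s)-\Phi(\xi,\nabla w)\big)d\xi+Cs\le Cs .
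\]
For the last inequality, change variables in the first term and use that the translated half-space is contained in the original one.

Since $w$ minimizes $J_{\rm lin}$, the left side equals the quadratic energy of $\chi(w^s-w)$. By Korn's inequality in a half-space, the function $Y=\chi\nabla w$ satisfies
\[
\|Y(\cdot+s\ell)-Y\|_{L^2(\xi_3>b_3)}\le Cs^{1/2}.
\]
In the direction $e_2$ translations of both signs are allowed, and the usual difference quotient argument gives the bound $Cs$.

Let $A_k$ be the operator that averages over $\xi+[-4^{-k},0]\times[0,2^{-k}]\times[0,4^{-k}]$. On the half-space, $\|A_kY-Y\|_{L^2}\le C2^{-k}$. By Young's inequality, the norm of $A_k$ from $L^2$ to $L^q$ is at most $2^{5k(1/2-1/q)}=2^{15k/16}$. These operators commute, so
\[
\|A_{k+1}^2Y-A_k^2Y\|_{L^q}=\|(A_{k+1}+A_k)(A_{k+1}-A_k)Y\|_{L^q}\le C2^{-k/16}.
\]
Summation over $k$ proves \eqref{Lq}.

Every point of $\overline\Omega\setminus\{0\}$ is the centre of such a ball. Hence
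\begin{equation}\label{outer}
\int_{\Omega\setminus V_{r_0/2}}|t\nabla w|^qdx\le C(h)\,t^q .
\end{equation}
On $D_k=\Omega\cap(V_{r_k/2}\setminus V_{r_{k+1}/2})$ we have $x_1\ge\kappa\theta r_k/4$. The faces there are flat and meet at nearly right angles. So $D_k$ can be covered by balls of radius $c\kappa\theta hr_k$, with uniformly bounded affine charts, whose doubles have bounded overlap and lie in $\{|x'|<3r_k/4\}$. We sum the $q$-th powers of \eqref{Lq}, using $q\ge2$, \eqref{scales} and $r_k^2\le m_k$. This gives
\begin{equation}\label{ann}
\int_{D_k}|t\nabla w|^qdx\le C(hr_k)^{3-3q/2}N_k^{q/2}=Ch^{3-q}\varepsilon_k^qr_k^3 .
\end{equation}

\step{7}{The error of the linear theory}
Define
\[
\E=\int_\Omega\min\{|t\nabla w|^2,|t\nabla w|^4\}\,dx .
\]
Let $t$ be so small that $\varepsilon_0<h^{3/2}$. Let $j$ be the first index with $\varepsilon_j\ge h^{3/2}$, and $n$ the first with $\varepsilon_n\ge h$. By \eqref{scales},
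\begin{equation}\label{jn}
h^{3/2}\le\varepsilon_j\le\theta^{-2}h^{3/2},\qquad h\le\varepsilon_n\le\theta^{-2}h .
\end{equation}

Since $q(1-\alpha)=3+\frac1{25}$, the sequence $\varepsilon_k^qr_k^3$ grows at least by the factor $\theta^{-1/25}$ at each step. By \eqref{jn}, $h^{3-q}\varepsilon_n^qr_n^3$ is comparable to $N_n$. So the sum of \eqref{ann} over $k<n$ is at most $CN_n$. Moreover, $n\to\infty$ as $t\to0$, uniformly in $f$, and thus
\begin{equation}\label{beats}
N_n/t^q\ge ch^{3-q}\theta^{-n/25}\longrightarrow\infty\qquad\text{as }t\to0\text{ with $h$ fixed}.
\end{equation}

Bound the integrand of $\E$ by $|t\nabla w|^2$ on $V_{r_n/2}$ and by $|t\nabla w|^q$ elsewhere. Then \eqref{scales}, \eqref{outer} and \eqref{beats} give $\E\le CN_n$ for $t\le t_0(h)$. Finally, $n-j\to\infty$ as $h\to0$, by \eqref{scales} and \eqref{jn}. We conclude that
\begin{equation}\label{err}
\E\le CN_n\le C\theta^{(1-2\alpha)(n-j)}N_j=o(1)\,N_j .
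\end{equation}
Here and below, $o(1)$ tends to zero with $h$, uniformly in $f$ and in $t\le t_0(h)$.

\step{8}{An admissible approximation of $tw$}
For each fixed $\delta\in(0,1)$ there is a symmetric $\zeta\in U$ with
\begin{equation}\label{trunc}
\|\nabla\zeta\|_\infty\le\delta,\qquad
\int_\Omega\big(|\nabla\zeta-t\nabla w|^2+|\nabla\zeta|^4\big)dx\le C_\delta\,\E .
\end{equation}
This is Lipschitz truncation, but we must check that the constants do not depend on $h$.

Since $V$ is convex, the sets $V\cap B(x,\rho)$ with $x\in\overline V$ are doubling and satisfy the $L^1$ Poincar\'e inequality, both with absolute constants. Let $M$ be the maximal function of $|t\nabla w|$ over these sets. At Lebesgue points,
\[
|tw(x)-tw(\hat x)|\le C|x-\hat x|\,(M(x)+M(\hat x)).
\]

Next let $Z=V\setminus\Omega$, $x\in\Omega$ and $\rho=\dist(x,Z)$. Let $\bar x\in\overline Z$ be a point nearest to $x$, so that $\bar x'\in\partial\omega$. Because $\omega\subset S_\kappa$ is convex and agrees with $S_\kappa$ near $0$, it has an outer unit normal $\nu$ at $\bar x'$ with $\nu_1\ge0$ or $|\nu_2|\ge\kappa/2$. So there is a planar unit vector $\ell$ with $\ell_1\ge0$ and $\ell\cdot\nu\ge\kappa/2$.

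Contract $V\cap B(\bar x,\rho)$ towards $\bar x$ by the factor $\kappa/4$, and translate it by $\rho\ell/2$. The resulting set lies in $Z\cap B(\bar x,\rho)$. Thus $Z$, where $w=0$, fills at least a fraction $c\kappa^3$ of $V\cap B(x,2\rho)$. The Poincar\'e inequality now gives $|tw(x)|\le C\rho M(x)$.

Consequently $tw$ is $C\tau$-Lipschitz on $\{M\le\tau\}\cup Z$, up to a null set. Take $\tau=c\delta$ with $c$ small, and let $\zeta$ be a Lipschitz extension with $|\nabla\zeta|\le\delta$. The weak type estimate for $M$ gives
\[
\int|\nabla\zeta-t\nabla w|^2dx\le C\int_{\{|t\nabla w|>\tau/2\}}|t\nabla w|^2dx\le C_\delta\,\E .
\]
These bounds persist when $\zeta$ is replaced by $(\zeta+\tilde\zeta)/2$. The estimate for $|\nabla\zeta|^4$ follows from $|\nabla\zeta|\le\min\{1,|t\nabla w|+|\nabla\zeta-t\nabla w|\}$.

\step{9}{No symmetric deformation does much better than $\zeta$}
For all small matrices $G$ and all $X\in\R^{3\times3}$,
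\begin{equation}\label{point}
W(I+G+X)-W(I+G)-DW(I+G):X\ge\frac{c_0}2\dist^2(I+X,SO(3))-C|G||X|^2 .
\end{equation}
Indeed, if $|X|$ is below a small fixed number, Taylor's formula and (W2) show that the left side differs from $W(I+X)$ by at most $C|G||X|^2$. For the remaining $X$, (W3) gives
\[
W(I+G+X)\ge\frac{c_0}2\dist^2(I+X,SO(3))-c_0|G|^2,
\]
and the terms $|G|^2$, $W(I+G)$ and $|DW(I+G)||X|$ are all bounded by $C|G||X|^2$.

Let $u\in\A$ be symmetric, and put $y=x+u$. If $y_3(x)=0$ at a point with $x_3>0$, then $y(R_3x)=R_3y(x)=y(x)$, contrary to injectivity. So $y_3$ has constant sign in $\Omega\cap\{x_3>0\}$, and its trace on $\Gamma_0$ shows that the sign is positive. Hence the fibre means of $\partial_3y_3$ are non-negative. If $\delta\le1/4$, the field $v=u-\zeta$ therefore satisfies the hypotheses of \eqref{rig}.

We have $\int f\cdot v=\int H\nabla w:\nabla v$. From \eqref{point} and \eqref{rig},
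\[
J_t(u)-J_t(\zeta)\ge(c-C\delta)\|\nabla v\|_{L^2}^2-\|DW(I+\nabla\zeta)-tH\nabla w\|_{L^2}\|\nabla v\|_{L^2}.
\]
Fix a small $\delta\le\min\{\delta_0/2,1/4\}$, independent of $h$, with $C\delta\le c/2$. Since $DW(I+G)=HG+O(|G|^2)$, \eqref{trunc} yields
\begin{equation}\label{lower}
J_t(u)\ge J_t(\zeta)-C\E\qquad\text{for every symmetric }u\in\A .
\end{equation}

\step{10}{A buckled deformation does better}
Write $r=r_j$ and $\varepsilon=\varepsilon_j$. Let $\psi$ be the function given by Step 4 for the local solution $w_j$. For small $s>0$ define the bending displacement
\[
\varphi(x)=s\big(r\,\psi(x'/r)\,e_3-x_3(\nabla\psi)(x'/r)\big).
\]
It belongs to $U$, vanishes outside $V_{3r/4}$, and satisfies $\tilde\varphi=-\varphi$. Since $|x_3|\le hr$ on its support,
\[
|\nabla\varphi|\le Cs,\qquad|e(\varphi)|\le Csh,\qquad
\nabla\varphi^T\nabla\varphi=s^2M_\psi(x'/r)+O(s^2h).
\]
The functional $J_t$ is invariant under $u\mapsto\tilde u$, and $\zeta$ is symmetric. So the first variation of $J_t$ at $\zeta$ in the direction $\varphi$ vanishes.

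Near $I$ we can write $W(F)=\hat W(\frac12(F^TF-I))$ with $\hat W$ of class $C^3$. Let $S$ be the value of $D\hat W$ at the Green strain of $\zeta$. Then $S=H\nabla\zeta+O(|\nabla\zeta|^2)$. Adding $\varphi$ changes the Green strain by
\[
\Delta=e(\varphi)+\sym(\nabla\zeta^T\nabla\varphi)+\tfrac12\nabla\varphi^T\nabla\varphi,
\qquad|\Delta|\le Cs(h+|\nabla\zeta|+s).
\]
By Taylor's formula and the vanishing of the first variation,
\[
J_t(\zeta+\varphi)-J_t(\zeta)\le\int_{V_{3r/4}}\Big(\frac12S:\nabla\varphi^T\nabla\varphi+C|\Delta|^2\Big)dx .
\]

From \eqref{trunc}, \eqref{err} and \eqref{scales},
\[
\int_{V_{3r/4}}|S-tH\nabla w|\,dx\le C(hr^3\E)^{1/2}=o(1)\,\varepsilon hr^3,\qquad
\int_{V_{3r/4}}(|S|^2+|\nabla\zeta|^2)\,dx\le C\varepsilon^2hr^3 .
\]
Rescaling \eqref{comp} gives $\int tH\nabla w:M_\psi(x'/r)\,dx\le-c_1\varepsilon hr^3$. Therefore
\[
J_t(\zeta+\varphi)-J_t(\zeta)\le s^2hr^3\Big(-\frac{c_1}2\varepsilon+o(1)\,\varepsilon+C_2(h^2+\varepsilon^2+s^2)\Big).
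\]
By \eqref{jn}, $h^2+\varepsilon^2=o(1)\,\varepsilon$. Choose $s^2=c_1\varepsilon/(8C_2)$. For small $h$ we have $\|\nabla(\zeta+\varphi)\|_\infty\le2\delta\le\delta_0$, so $\zeta+\varphi\in\A$ by (A2), and
\begin{equation}\label{upper}
J_t(\zeta+\varphi)\le J_t(\zeta)-c_2N_j,
\end{equation}
with $c_2>0$ independent of $h$ and $t$.

Combining \eqref{lower}, \eqref{upper} and \eqref{err}, we find $h_0$ such that, for $h\le h_0$ and $t\le t_0(h)$,
\[
\inf_{u\in\A}J_t(u)\le\inf_{u\in\A,\ \tilde u=u}J_t(u)-\frac{c_2}2N_j .
\]
As $N_j\ge N_n$, \eqref{beats} gives $c_2N_j/2\ge t^{q}$ after decreasing $t_0$. This proves \eqref{gap}.

\step{11}{The consequences}
Statement (a) follows from \eqref{gap} and $J_t(\tilde u)=J_t(u)$.

For (b), let $z_0$ maximize $J^*$. By concavity, $z=(z_0+\iota z_0)/2$ is also a maximizer, and $\iota z=z$. So $P(z)$ is symmetric, and by \eqref{gap} it is not a minimizer.

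For (c), the theorem of Ciarlet and Ne\v{c}as \cite{CN} gives, for every bounded dead load, a minimizer among the maps $y\in W^{1,p}$ of finite energy with $y=x$ on $\Gamma_0$ and $\int_\Omega\det\nabla y\,dx\le|y(\Omega)|$. By the area formula, this inequality holds exactly when almost every point has at most one preimage. In particular the class contains all continuous injective deformations of finite energy.

Conversely, let $y$ belong to that class. By H\"older's inequality, its distortion $|\nabla y|^3/\det\nabla y$ is integrable to a power greater than $2$. A non-constant $W^{1,3}$ map with this property is open \cite{VM}. If two points had the same image, the images of two disjoint balls would overlap in an open set, which is excluded. So $y$ is injective, and the two classes coincide.

Thus $J_t$ has a minimizer $u$ on $\A$, and $g=u-\tilde u\ne0$ by (a). Comparing $u_\tau$ with $u$, and $u_{-\tau}$ with $\tilde u$, gives
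\[
\int_\Omega g\cdot u_\tau\,dx\ge\int_\Omega g\cdot u\,dx,\qquad
\int_\Omega g\cdot u_{-\tau}\,dx\le\int_\Omega g\cdot\tilde u\,dx .
\]
Subtracting, we get $\int g\cdot(u_\tau-u_{-\tau})\,dx\ge\|g\|_{L^2}^2$. The Cauchy--Schwarz inequality finishes the proof.
\end{proof}

\begin{obe}\label{rem:svk}
The theorem applies to the constrained problem in \cite{Bo}. There $W$ is given by \eqref{svk}, and $C_1=\{u:|u_{i,j}|<1/8\}$. For a constant $K>0$, the set $C$ consists of those $u$ for which the functional
\[
G_K(v_1,v_2)=\int_\Omega\Big(\frac12H\big(v_1+\tfrac12v_2^Tv_2\big):\big(v_1+\tfrac12v_2^Tv_2\big)+\frac K2|v_2|^2\Big)dx
\]
agrees with its convex envelope at $(e(u),\nabla u)$.

Both sets are invariant under $u\mapsto\tilde u$, and on a convex body the deformations in $C_1$ are injective and preserve orientation. If $\|\nabla u\|_\infty$ is small, the second Piola--Kirchhoff stress $S$ of $u$ satisfies $S+KI\ge0$. Replacing the first term of $G_K$ by its tangent in the strain variable then gives a convex minorant that touches $G_K$ at $(e(u),\nabla u)$. Hence $C\cap C_1$ is $\delta_0$-admissible for some $\delta_0$, and \eqref{gap}, (a) and (b) hold with $\A=C\cap C_1$.

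An isotropic material covered by (c) is $W(F)=|F|^8+18(\det F)^{-12}-99$ for $\det F>0$.
\end{obe}

\section{Conclusion}

For every material satisfying (W1)--(W3) we have constructed a clamped convex body whose buckling load, among injective deformations, is zero. Under every sufficiently small weight, each minimizer breaks the symmetry of the body. Hence the pointwise smallness of the strain in the known uniqueness theorems cannot be replaced by smallness of the load. Likewise, a symmetric concave dual principle that recovers minimizers from all its maximizers needs some further hypothesis on the body or on the solution.

Injectivity was used only in Step 9, to keep the two halves of a symmetric deformation from passing through each other. We have not proved the result for classes that allow interpenetration. The thresholds for $\kappa$, $h$ and $t$ come from compactness arguments and are not explicit.

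\end{document}
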